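\documentclass[conference,10pt]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\iv}[2]{\llbracket #1..#2\rrbracket}
\newcommand{\sd}{s_{\rm d}}
\newcommand{\sD}{s_{\rm D}}
\newcommand{\al}{\boldsymbol{\alpha}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bV}{\mathbf{V}}

\begin{document}

\title{AFDM Compressed Sensing of Doubly Sparse Channels at the Optimal Sampling Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines, up to a constant factor, how many Affine Frequency Division Multiplexing (AFDM) measurements are needed to sense all doubly sparse time-varying channels. Consider $L$ delay taps, $B$ Doppler bins and sparsity levels $(\sd,\sD)$. It is shown that $m=O(\sd\log(eL/\sd)+\sd\sD\log(eB/\sD))$ suitably placed outputs of a frame of random QAM symbols have the hierarchical restricted isometry property, provided the frame length is at least $\max\{LB,6m^{1+\epsilon}\}$ for a fixed $\epsilon>0$. No linear measurement scheme attains a smaller order. Earlier AFDM guarantees need more samples and cover only random supports with independent taps. For longer frames, a restricted isometry is also proved for arbitrary real delays and Doppler shifts, with no separation between paths.
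\end{abstract}

\section{Introduction}
A linear time-varying (LTV) channel is doubly sparse when few of its delay taps are active and each active tap carries few Doppler shifts \cite{gc}. A receiver should be able to identify such a channel from a number of samples governed by the number of paths, which is the aim of sub-Nyquist radar \cite{eldar}. The relevant sufficient condition is the hierarchical restricted isometry property (HiRIP). Gaussian matrices have it with very few rows \cite{roth}, but a matrix produced by passing a waveform through a channel is far more constrained.

Benzine, Bemani, Ksairi and Slock \cite{src} studied this question for affine frequency division multiplexing (AFDM) \cite{afdm}. For $L$ taps and $2Q+1$ Doppler bins, they take the smallest chirp slope $P$ with $(L-1)P+2Q+1\geq\sd\sD$. At fixed isometry constant, their Theorem 1 uses
\begin{equation}\label{eq:src}
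N_{\rm p}\asymp\log(LP)\,\log(Q/P)\,\log\log(LP)
\end{equation}
isolated pilots and at least $N_{\rm p}((L-1)P+1)$ samples. It assumes a random support with independent taps. The extended version \cite{journal} keeps this bound and adds bounds for OFDM and single-carrier modulation (SCM). It handles fractional Doppler shifts through an approximate basis expansion. Later AFDM work develops estimators for unknown sparsity levels and fractional shifts \cite{yang,wang}. We know of no improvement there of the HiRIP sample count. Sharper results on subsampled Fourier matrices, such as \cite{bik}, can remove at most the last factor of \eqref{eq:src}.

In the compressed sensing literature, the closest result is that of Krahmer, Mendelson and Rauhut \cite{kmr}. It gives $O(s\log^2s\log^2N)$ rows for $s$-sparse vectors, both for random convolutions sampled on an arbitrary set and for random Gabor systems. Ailon and Rauhut \cite{ar} reach $O(s\log N)$ rows for $s$ up to about $\sqrt N$ by composing several randomized transforms. Here the extra logarithms are removed by choosing where to sample. The samples are placed on a $\Lambda(p)$ set of Bourgain \cite{bourgain}, and the chaos bound of \cite{kmr} is then applied. A related use of $\ell_2\to\ell_4$ estimates in dimension reduction is due to Ailon and Liberty \cite{al}.

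\subsection{Contributions}
I) AFDM measurements are shown to have HiRIP with the same order of rows as a Gaussian matrix, for all supports at once, and this order is shown to be optimal. II) For two of the three sparsity types of \cite{gc}, the count is reduced to a constant times the number of paths. III) It is shown that \eqref{eq:src} cannot hold uniformly over supports, so a different measurement design is necessary. IV) The on-grid approximation, whose removal was left open in \cite{src}, is removed for sufficiently long frames.

\subsection{Notations}
We write $\chi(t)=e^{\imath2\pi t}$, and $\iv{l}{m}$ for the integers from $l$ to $m$. The residue of $k$ modulo $N$ is $(k)_N$. For vectors $\|\cdot\|$ is the Euclidean norm, and for matrices it is the operator norm. Logarithms are natural. Positive constants $C,c$ may change between occurrences and are absolute unless stated otherwise.

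\section{Background: AFDM}
An AFDM frame carrying $\mathbf{x}\in\mathbb{C}^N$ has the samples \cite{afdm}
\begin{equation}\label{eq:mod}
s_n=\frac1{\sqrt N}\sum_{k=0}^{N-1}x_k\,\chi\Big(c_2k^2+\frac{kn}{N}+c_1n^2\Big).
\end{equation}
In matrix form $\mathbf{s}=\boldsymbol{\Phi}^{\rm H}\mathbf{x}$, where the unitary matrix $\boldsymbol{\Phi}$ is the discrete affine Fourier transform (DAFT). Throughout, $N$ is even, $c_2$ is any real number, and $c_1=-P/(2N)$ for a positive integer $P$. Then \eqref{eq:mod} is $N$-periodic in $n$, and a cyclic prefix makes delays act as cyclic shifts.

\section{Background: Hierarchical sparsity}
\begin{definition}[Hierarchical sparsity and HiRIP, \cite{roth}]\label{def:hirip}
A vector made of $L$ blocks of length $B$ is $(\sd,\sD)$-sparse if at most $\sd$ blocks are non-zero and no block has more than $\sD$ non-zero entries. The HiRIP constant $\delta_{\sd,\sD}$ of a matrix $\mathbf{M}$ is the supremum of $|\,\|\mathbf{M}\al\|^2-1|$ over such vectors $\al$ of unit norm.
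\end{definition}
With $B=2Q+1$, $1\leq\sd\leq L$ and $1\leq\sD\leq B$, put
\begin{equation}\label{eq:D}
\begin{gathered}
W=LB,\qquad K=\sd\sD,\\
D=\sd\log\frac{eL}{\sd}+K\log\frac{eB}{\sD}.
\end{gathered}
\end{equation}
There are $\binom{L}{\sd}\binom{B}{\sD}^{\sd}\leq e^D$ maximal supports. A Gaussian matrix has $\delta_{\sd,\sD}\leq\delta$ with $O(\delta^{-2}D)$ rows \cite{roth}.

\section{System model}
\subsection{Doubly sparse LTV (DS-LTV) channels}
Let $\mathbf{F}$ be the unitary DFT matrix. For real $\nu$ and $\tau$, define
\[
\boldsymbol{\Delta}_\nu=\mathrm{diag}\big(\chi(\tfrac{\nu n}{N})\big)_{n},\quad
\boldsymbol{\Pi}^\tau=\mathbf{F}^{\rm H}\mathrm{diag}\big(\chi(-\tfrac{\tau f}{N})\big)_{f}\,\mathbf{F},
\]
with $n,f\in\iv{0}{N-1}$. An on-grid DS-LTV channel is a matrix
\begin{equation}\label{eq:ongrid}
\bH=\sum_{l=0}^{L-1}\sum_{q=-Q}^{Q}\alpha_{l,q}\boldsymbol{\Delta}_q\boldsymbol{\Pi}^l,
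\end{equation}
where $\al\in\mathbb{C}^W$ is $(\sd,\sD)$-sparse with one block per tap. No distribution is imposed on $\al$. The random models of \cite{gc} are related to this class in \cite[Lemma 1]{src}.

\begin{definition}[Off-grid double sparsity]
The class $\mathcal{H}(\sd,\sD)$ consists of the matrices
\begin{equation}\label{eq:offgrid}
\bH=\sum_{i=1}^{\sd}\sum_{j=1}^{\sD}g_{ij}\boldsymbol{\Delta}_{\nu_{ij}}\boldsymbol{\Pi}^{\tau_i}
\end{equation}
with $g_{ij}\in\mathbb{C}$, $\tau_i\in[0,L-1]$ and $\nu_{ij}\in[-Q,Q]$.
\end{definition}
Channels are measured by $\|\bH\|_*=\|\bH\|_{\rm F}/\sqrt N$, which equals $\|\al\|$ in the case \eqref{eq:ongrid}.

\subsection{AFDM signal model on DS-LTV channels}
The DAFT domain output is $\boldsymbol{\Phi}\bH\boldsymbol{\Phi}^{\rm H}\mathbf{x}$ plus noise. Substituting \eqref{eq:mod} and \eqref{eq:ongrid} gives
\begin{equation}\label{eq:io}
y_k=\chi(-c_2k^2)\sum_{l,q}\psi_{l,q}\alpha_{l,q}\,\chi\Big(\!-\frac{kl}{N}\Big)\tilde x_{(k-Pl-q)_N}+w_k,
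\end{equation}
where $\tilde x_j=\chi(c_2j^2)x_j$ and $\psi_{l,q}=\chi(c_1l^2+(Pl+q)l/N)$. This formula is valid for any finite set of integer pairs $(l,q)$.

\begin{assumption}\label{as:x}
The symbols $x_k$ are independent and uniform on a square QAM constellation of unit average energy.
\end{assumption}

\section{Compressed-sensing estimation of DS-LTV channels at the optimal rate}
\subsection{Estimation problem}
The receiver keeps the outputs indexed by a set $\mathcal{P}\subset\iv{0}{N-1}$ of size $m$, and it knows the symbols that contribute to them. Let $\bV_{\bH}$ consist of the rows of $\boldsymbol{\Phi}\bH\boldsymbol{\Phi}^{\rm H}$ indexed by $\mathcal{P}$. We write $\bV_{\al}$ in the on-grid case. After scaling by $m^{-1/2}$, the observation is
\begin{equation}\label{eq:M}
\mathbf{y}=\mathbf{M}\al+\mathbf{w},\qquad\mathbf{M}\al\triangleq m^{-1/2}\bV_{\al}\mathbf{x}.
\end{equation}
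When $\mathbf{x}$ consists of isolated pilots and $\mathcal{P}$ of their guard intervals, $\mathbf{M}$ is the matrix of \cite{src} up to scale.

\subsection{Limits of isolated pilots}
\begin{proposition}\label{prop:limit}
Let $1\leq P\leq2Q$, $\sd\geq2$, and let $\mathbf{x}$ be arbitrary.
\begin{enumerate}
\item If $\mathbf{x}$ has $N_{\rm p}$ non-zero entries and $\delta_{\sd,\sD}<1$, then $N_{\rm p}\geq\min\{\sd,\lfloor2Q/P\rfloor+1\}$.
\item If $\mathcal{P}$ is an interval and $\delta_{\sd,\sD}\leq1/2$, then $m\geq N/4$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix \ref{app:lower}.
\end{proof}
Thus \cite[Theorem 1]{src} does not hold in the uniform sense of Definition \ref{def:hirip} when $\sd$ and $Q/P$ exceed \eqref{eq:src}. Its proof concerns vectors with few entries on each diagonal $Pl+q=\mathrm{const}$, so it should be read as a statement about typical supports. The next result holds for all supports and needs fewer samples.

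\subsection{Analysis on the grid}
\begin{theorem}[HiRIP for AFDM at the optimal rate]\label{th:main}
Let $0<\epsilon\leq1$, $P=2Q+1$ and
\begin{equation}\label{eq:N0}
N\geq N_0\triangleq\max\{W,\lceil6m^{1+\epsilon}\rceil\}.
\end{equation}
There is a set $\mathcal{P}\subset\iv{0}{N_0-1}$ of size $m$, depending only on $(L,Q,m,\epsilon)$, with the following properties. Its elements are distinct modulo some integer $R<4m$. Under Assumption \ref{as:x}, if $0<\delta<1$ and
\begin{equation}\label{eq:m}
m\geq\frac{C_\epsilon}{\delta^2}\Big(\sd\log\frac{eL}{\sd}+\sd\sD\log\frac{e(2Q+1)}{\sD}\Big),
\end{equation}
then $\mathbf{M}$ satisfies $\delta_{\sd,\sD}\leq\delta$ with probability at least
\[
1-2\exp\big(-c_\epsilon\delta^2m/K^{1-\epsilon/5}\big).
\]
The constants $C_\epsilon,c_\epsilon>0$ depend only on $\epsilon$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}
The slope $P=2Q+1$ is the full-diversity setting of \cite{afdm}, and all compression takes place at the receiver. When $6m^{1+\epsilon}\leq W$, condition \eqref{eq:N0} only asks that the channel be underspread. The set $\mathcal{P}$ comes from an existence theorem. Appendix \ref{app:main} also gives an explicit set when $N\geq\max\{W,m^{2+\epsilon}\}$.

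\begin{theorem}[Converse]\label{th:lower}
Let $\sd,\sD\geq2$. Every complex $m\times W$ matrix with $\delta_{\sd,\sD}\leq1/2$ has $m\geq D/90$.
\end{theorem}
\begin{proof}
Appendix \ref{app:lower} adapts the usual packing argument \cite{fr}.
\end{proof}
For fixed $\delta\leq1/2$ and $\epsilon$, the order in \eqref{eq:m} is therefore optimal among all waveforms and linear receivers.

\begin{corollary}[Recovery guarantee]
In Theorem \ref{th:main}, let $m\geq C_\epsilon D$ with $C_\epsilon$ large enough. With probability at least $1-2\exp(-c_\epsilon m/K^{1-\epsilon/5})$, the iterates of hierarchical hard thresholding pursuit (HiHTP) \cite{roth} satisfy
\[
\|\hat{\al}^{(k)}-\al\|\leq\rho^k\|\hat{\al}^{(0)}-\al\|+C\|\mathbf{w}\|
\]
for all $(\sd,\sD)$-sparse $\al$ and all $\mathbf{w}$. Here $\rho<1$ is absolute.
\end{corollary}
\begin{proof}
By \cite[Theorem 1]{roth}, such a bound holds when $\delta_{3\sd,2\sD}<1/\sqrt3$, with constants determined by the HiRIP constant. Apply Theorem \ref{th:main} with $\delta=1/4$ at levels $(3\sd,3\sD)$, capped at $(L,B)$. This multiplies $D$ by at most $9$.
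\end{proof}

More structure removes the remaining logarithms. Following \cite{gc}, call a support Type-1 if it lies in a product of $\sd$ taps and $\sD$ Doppler bins. Call it Type-3 if it meets at most $\sd$ taps and lies, in each of them, in a union of two intervals with at most $\sD$ bins in total. Two intervals are allowed so that differences of single-cluster channels are covered.

\begin{corollary}[Type-1 and Type-3 channels]\label{cor:types}
Let $\min\{\sd,\sD\}\geq(\log eW)^{10/\epsilon}$. If Definition \ref{def:hirip} is restricted to Type-1 or to Type-3 supports, Theorem \ref{th:main} holds with \eqref{eq:m} replaced by $m\geq C_\epsilon\delta^{-2}\sd\sD$.
\end{corollary}
\begin{proof}
See the end of Appendix \ref{app:main}.
\end{proof}
Even a receiver that knows the support needs $\sd\sD$ samples.

\subsection{Analysis off the grid}
\begin{theorem}[Off-grid HiRIP]\label{th:off}
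Let $0<\delta<1$ and let $b_{\rm d},b_{\rm D}$ be odd integers with $m\,b_{\rm d}b_{\rm D}\leq N$ and
\begin{equation}\label{eq:b}
b_{\rm d}\geq\frac{C(L+\sd^2)\log^2N}{\delta^2},\quad
b_{\rm D}\geq\frac{C(Q+K^2)\log^2N}{\delta^2}.
\end{equation}
Take $P=mb_{\rm D}$ and $\mathcal{P}=\{0,b_{\rm D},\ldots,(m-1)b_{\rm D}\}$. Under Assumption \ref{as:x}, if $m\geq C\delta^{-2}(D+K\log K)$, then with probability at least $1-2e^{-c\delta^2m}$,
\begin{equation}\label{eq:offrip}
(1-\delta)\|\bH\|_*^2\leq\frac1m\|\bV_{\bH}\mathbf{x}\|^2\leq(1+\delta)\|\bH\|_*^2
\end{equation}
for all $\bH\in\mathcal{H}(\sd,\sD)$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:off}.
\end{proof}
Paths may be arbitrarily close, and no leakage term is neglected. Since $\mathcal{H}(\sd,\sD)$ contains the on-grid channels, Theorem \ref{th:lower} shows that the order of $m$ is optimal whenever $\log K=O(\log(eB/\sD))$.

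Applying \eqref{eq:offrip} at levels $(2\sd,\sD)$ gives stable identification. Any $\hat{\bH}\in\mathcal{H}(\sd,\sD)$ that fits $\mathbf{y}$ at least as well as $\bH$ satisfies $\|\hat{\bH}-\bH\|_*\leq2\|\mathbf{w}\|/\sqrt{1-\delta}$. We do not claim an efficient algorithm for finding $\hat{\bH}$. The frame must also be longer than in Theorem \ref{th:main}, since $N$ exceeds $mW$.

\section{Application to sub-Nyquist radar}
The de-chirped frame is a sum of tones,
\[
\frac1{\sqrt N}\sum_{k}y_k\,\chi(c_2k^2)\,\chi(kt/T),
\]
evaluated at $t=nT/N$, where $T$ is the frame duration. Consider an ideal front end that retains the tones with $k\in\mathcal{P}$, as in the Fourier-coefficient receivers surveyed in \cite{eldar}. These indexes are distinct modulo $R$. Hence $R$ uniform samples and an $R$-point DFT return each $y_k$, $k\in\mathcal{P}$, in a separate bin. With $m$ of the order \eqref{eq:m} and $\delta,\epsilon$ fixed, the sampling rate is
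\[
f_{\rm s}=R/T=O(D/T).
\]
It grows only logarithmically with the delay and Doppler spreads, whereas the rate in \cite{src} is at least $L/T$. The price is a tone-selective filter, which the receiver of \cite{src} does not use.

A mono-static receiver knows the transmitted data, so it needs no pilots and no guards. A remote receiver must know a block of fewer than $2N_0$ cyclically consecutive symbols, and the rest of the frame may carry unknown data. When $N_0=W$, this matches the footprint $2W-1$ of one embedded pilot at full diversity. The gain there is in the number of samples, and we claim no reduction of pilot overhead.

\section{Comparison with earlier guarantees}
Table \ref{tab} uses the regime of \cite{journal}: $L\asymp Q\asymp n$, $\sd\asymp n^{\beta_{\rm d}}$ and $\sD\asymp n^{\beta_{\rm D}}$, here with $0<\beta_{\rm d},\beta_{\rm D}<1$ and $\delta$ fixed. For small $\epsilon$ and large $n$, condition \eqref{eq:N0} reduces to $N\geq W$.

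For $\beta_{\rm d}=\beta_{\rm D}=1/4$, the count falls from $n\log^2n\log\log n$ to $\sqrt n\log n$. For $\beta_{\rm d}=\beta_{\rm D}=2/3$, the design of \cite{src} needs order $n^2$ samples for a uniform guarantee, against $n^{4/3}\log n$ here. These are comparisons of orders. The constants in our upper bounds have not been evaluated.

\begin{table}[t]
\caption{Order of the number of samples per frame ($K=\sd\sD$)}
\label{tab}
\centering\footnotesize
\setlength{\tabcolsep}{3pt}
\begin{tabular}{lll}
Scheme & Channels & Samples\\\hline
AFDM \cite{src,journal} & random supports & $\max\{n,K\}\log^2n\log\log n$\\
SCM \cite{journal} & all on-grid & $n\sD\log^2n$\\
OFDM \cite{journal} & all on-grid & $K\log^4n$\\\hline
Theorem \ref{th:main} & all on-grid & $K\log n$ (optimal)\\
Corollary \ref{cor:types} & Types 1 and 3 & $K$ (optimal)\\
Theorem \ref{th:off} & all off-grid & $K\log n$ (optimal, long frames)\\\hline
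\end{tabular}
\end{table}

\section{Conclusions}
With well-placed samples, an ordinary AFDM data frame senses every doubly sparse channel at the order of sampling rate of a Gaussian matrix, and that order cannot be lowered. It remains open whether $\epsilon$ can be taken to be zero in \eqref{eq:N0}, and whether the off-grid guarantee can be reached with frames of length $O(W)$ and an efficient algorithm.

\appendices
\section{Proofs of Theorem \ref{th:main} and Corollary \ref{cor:types}}\label{app:main}
We use Talagrand's functional $\gamma_2$ through two standard facts \cite[(2.1), (2.2)]{kmr}. It is at most a constant times Dudley's integral $\int_0^\infty\sqrt{\log\mathcal{N}(\eta)}\,d\eta$, where $\mathcal{N}(\eta)$ is the covering number. For a Euclidean metric, it is comparable to the Gaussian width.

\begin{lemma}[Consequence of {\cite[Theorem 3.1]{kmr}}]\label{lem:kmr}
Let $\mathcal{A}$ be a set of $m\times N$ matrices with $\|\mathbf{A}\|_{\rm F}\leq2\sqrt m$ and $\|\mathbf{A}\|\leq\lambda$, and put $\gamma=\gamma_2(\mathcal{A},\|\cdot\|)$. Under Assumption \ref{as:x}, if $0<\delta<1$ and $m\geq C\delta^{-2}(\gamma+\lambda)^2$, then
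\[
\sup_{\mathbf{A}\in\mathcal{A}}\big|\|\mathbf{A}\mathbf{x}\|^2-\|\mathbf{A}\|_{\rm F}^2\big|\leq\delta m/2
\]
with probability at least $1-2\exp(-c\delta^2m/\lambda^2)$.
\end{lemma}
\begin{proof}
The real and imaginary parts of $\sqrt2\,\mathbf{x}$ have independent centered entries of variance one, bounded by $\sqrt3$. They are acted on by $[\mathbf{A},\imath\mathbf{A}]/\sqrt2$, which has the same two norms as $\mathbf{A}$. The cited theorem bounds the supremum by $C(\gamma^2+(\gamma+\lambda)\sqrt m)+u$, except with probability
\[
2\exp\Big(-c\min\Big\{\frac{u^2}{\lambda^2(\gamma+2\sqrt m)^2},\frac{u}{\lambda^2}\Big\}\Big).
\]
Take $u=\delta m/4$.
\end{proof}

In the rest of this appendix, constants may depend on $\epsilon$. Put
\[
p=2+\epsilon,\qquad\frac1p+\frac1r=\frac12,\qquad\theta=\frac1{r-1}=\frac{\epsilon}{4+\epsilon}\geq\frac\epsilon5 .
\]

\subsection{The sampling set}
Choose a prime $J$ with $(2m)^{p/2}<J\leq2(2m)^{p/2}$, so that $J\leq6m^{1+\epsilon/2}$. Let $R$ be the power of two in $[2m,4m)$.

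\begin{lemma}
There is a set $\Omega\subset\iv{0}{J-1}$ of $m$ integers, distinct modulo $R$, such that for all $\mathbf{u}\in\mathbb{C}^\Omega$,
\begin{equation}\label{eq:lambda}
\Big(\int_0^1\Big|\sum_{k\in\Omega}u_k\chi(k\xi)\Big|^pd\xi\Big)^{1/p}\leq C\|\mathbf{u}\|.
\end{equation}
\end{lemma}
\begin{proof}
Bourgain's theorem \cite[Theorem 1]{bourgain} states that any $J$ orthogonal functions $\varphi_k$ bounded by one on a probability space contain a subfamily of size at least $J^{2/p}$ on which $\|\sum u_k\varphi_k\|_{L^p}\leq C_p\|\mathbf{u}\|$. It gives $2m$ characters of $\mathbb{Z}_J$ with this property. The property is preserved by every invertible affine map of their indexes modulo $J$.

Pick such a map at random, as in universal hashing \cite{cw}. Two distinct indexes are sent to a uniform pair of distinct elements of $\iv{0}{J-1}$. These are congruent modulo $R$ with probability at most $1/R$. Some map therefore produces at most $\binom{2m}{2}/R<m$ congruent pairs. Delete one index from each pair and keep $m$ of the others.

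Finally, apply the inequality on $\mathbb{Z}_J$ to the coefficients $u_k\chi(k\xi)$ and integrate its $p$-th power over $\xi\in[0,1]$. This gives \eqref{eq:lambda}.
\end{proof}

Set $\mathcal{P}=a\Omega$, where the stride is $a=B$ if $BJ\leq N_0$ and $a=1$ otherwise. Then $\mathcal{P}\subset\iv{0}{N_0-1}$. Since $a$ is odd, the elements of $\mathcal{P}$ are distinct modulo $R$. In the second case $L\leq N_0/B<J$ and $B>N_0/J\geq m^{\epsilon/2}$. Hence $L\leq6B^{3/\epsilon}$, and
\begin{equation}\label{eq:LB}
\log L\leq C\log(eB)\qquad\text{if }BJ>N_0 .
\end{equation}

\subsection{The operator norm}
Index the grid by $d=Bl+q$. This index takes $W\leq N$ consecutive values, once each. By \eqref{eq:io}, every row of $\bV_{\al}$ has norm $\|\al\|$, so
\begin{equation}\label{eq:frob}
\|\bV_{\al}\|_{\rm F}^2=m\|\al\|^2 .
\end{equation}
The factors involving $c_2$ are diagonal unitaries, so they can be ignored when bounding $\|\bV_{\al}\|$. For $\mathbf{u}\in\mathbb{C}^{\mathcal{P}}$ and $n\in\mathbb{Z}$, put
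\[
z_n=\sum_{k-d=n}u_k\psi_d\alpha_d\,\chi(-kl/N).
\]
The vector $\mathbf{u}^{\rm T}\bV_{\al}$ is $\mathbf{z}$ folded modulo $N$. As $\mathbf{z}$ is supported on fewer than $2N$ consecutive integers, $\|\mathbf{u}^{\rm T}\bV_{\al}\|\leq\sqrt2\|\mathbf{z}\|$.

The factor $\chi(-kl/N)$ prevents $\mathbf{z}$ from being a convolution. To separate its variables, use $l=(d-q)/B$ and $-2kd=n^2-k^2-d^2$:
\[
\chi\Big(\!-\frac{kl}N\Big)=\chi\Big(\frac{n^2-k^2-d^2}{2BN}\Big)\sum_{j\geq0}\frac{(\imath\pi)^j}{j!}\Big(\frac kN\Big)^j\Big(\frac{2q}B\Big)^j .
\]
It follows that
\[
\|\mathbf{z}\|\leq\sum_{j\geq0}\frac{\pi^j}{j!}\|\mathbf{z}^{(j)}\|,\qquad
z^{(j)}_n=\sum_{k-d=n}u^{(j)}_k\omega_{j,d}\,\alpha_d .
\]
Here $|u_k^{(j)}|\leq|u_k|$, and the numbers $\omega_{j,d}$ have modulus at most one and depend on neither $\mathbf{u}$ nor $\al$.

Write $d=ai+h$ with $|h|<a/2$, and call the set of indexes with a given $i$ a \emph{cell}. Cells are taps if $a=B$ and single grid points if $a=1$. Define the $\mathbb{C}^a$-valued polynomials
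\[
F_j\al(\xi)=\Big(\sum_i\omega_{j,ai+h}\,\alpha_{ai+h}\,\chi(-i\xi)\Big)_{|h|<a/2}
\]
and the norms
\[
|\al|_\mu=\Big(\sum_{j\geq0}e^{-\pi}\frac{\pi^j}{j!}\int_0^1\|F_j\al(\xi)\|^\mu d\xi\Big)^{1/\mu}.
\]
These are $L^\mu$ norms for a probability measure on the pairs $(j,\xi)$. Let $U_j(\xi)=\sum_{k\in\Omega}u^{(j)}_{ak}\chi(k\xi)$. Parseval's identity in each residue class of $n$ modulo $a$ gives
\[
\|\mathbf{z}^{(j)}\|^2=\int_0^1|U_j(\xi)|^2\|F_j\al(\xi)\|^2d\xi .
\]
By H\"older's inequality and \eqref{eq:lambda}, $\|\mathbf{z}^{(j)}\|\leq C\|\mathbf{u}\|\,\|F_j\al\|_{L^r}$. Summing over $j$ and using Jensen's inequality yields
\begin{equation}\label{eq:op}
\|\bV_{\al}\|\leq C|\al|_r\qquad\text{for all }\al\in\mathbb{C}^W .
\end{equation}
Parseval's identity also gives $|\al|_2\leq\|\al\|$. Since $1/r=\theta/2+(1-\theta)/(2r)$, interpolation gives
\begin{equation}\label{eq:interp}
|\al|_r\leq\|\al\|^\theta\,|\al|_{2r}^{1-\theta}.
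\end{equation}
The positive exponent $\theta$ will make the entropy integral a geometric series. Lastly,
\begin{equation}\label{eq:cell}
\|F_j\mathbf{v}(\xi)\|\leq\|\mathbf{v}\|\quad\text{if $\mathbf{v}$ is supported on one cell.}
\end{equation}

\subsection{Covering the sparse vectors}
Let $\mathcal{T}$ be the set of $(\sd,\sD)$-sparse unit vectors. Put $(\kappa,\sigma)=(\sd,\sD)$ if $a=B$ and $(\kappa,\sigma)=(K,1)$ if $a=1$. Each $\al\in\mathcal{T}$ occupies at most $\kappa$ cells, with at most $\sigma$ entries in each. The norms of its restrictions to the cells sum to at most $\sqrt\kappa$. By \eqref{eq:interp} and \eqref{eq:cell},
\begin{equation}\label{eq:radius}
|\al|_r\leq\kappa^{(1-\theta)/2}\qquad(\al\in\mathcal{T}).
\end{equation}

We now use Maurey's empirical method, as in \cite{rv,kmr}. For each set of $\sigma$ coordinates within a cell, fix a $\frac12$-net of the corresponding complex unit sphere with at most $25^\sigma$ points. Call these points \emph{atoms}. The convex hull of such a net contains the ball of radius $\frac12$. Hence each $\al\in\mathcal{T}$ equals $2\sqrt\kappa\,\mathbb{E}\mathbf{Z}$ for a random atom $\mathbf{Z}$ lying in a cell occupied by $\al$.

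For $1\leq t\leq\kappa$, take independent copies of $\mathbf{Z}$ and put $\mathbf{Y}=2\sqrt\kappa\,t^{-1}(\mathbf{Z}_1+\cdots+\mathbf{Z}_t)$. Symmetrization, the Khintchine--Kahane inequality in $\mathbb{C}^a$ and \eqref{eq:cell} give
\[
\mathbb{E}\|F_j(\mathbf{Y}-\al)(\xi)\|^{2r}\leq\big(C\sqrt{\kappa/t}\big)^{2r}
\]
for every $(j,\xi)$. After integration, some realization of $\mathbf{Y}$ satisfies $|\mathbf{Y}-\al|_{2r}\leq C\sqrt{\kappa/t}$. Assign one such realization to each $\al$. This partitions $\mathcal{T}$ into classes, whose number we denote by $\mathcal{N}_t$. Two vectors of one class differ by at most $2$ in Euclidean norm and by at most $C\sqrt{\kappa/t}$ in $|\cdot|_{2r}$. By \eqref{eq:interp}, each class has $|\cdot|_r$-diameter at most
\[
\eta_t=C(\kappa/t)^{(1-\theta)/2},
\]
where we take $C\geq2$.

\begin{lemma}\label{lem:count}
For $1\leq t\leq\kappa$, $\log\mathcal{N}_t\leq CD\,(t/\kappa)^{1-\theta/2}$.
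\end{lemma}
\begin{proof}
A realization is determined by a multiset of $t$ atoms. From at most $A$ atoms, with $A\geq t$, one can form at most $(2eA/t)^t$ such multisets. Put $x=t/\kappa$, and note that $x\log(e/x)\leq Cx^{1-\theta/2}$.

Suppose $BJ\leq N_0$, so that $a=B$. Taking $A=L\binom{B}{\sD}25^{\sD}$ gives
\[
\log\mathcal{N}_t\leq t\Big(\log\frac{2eL}{t}+\sD\log\frac{25eB}{\sD}\Big)\leq CDx\log\frac ex .
\]

Suppose $BJ>N_0$, so that $a=1$. The $t$ atoms lie in a set of $\min\{t,\sd\}$ taps, and these taps carry at most $25\sd B$ atoms. Thus
\[
\log\mathcal{N}_t\leq\min\{t,\sd\}\log L+t\log\frac{50e\sd B}{t}.
\]
The second term is at most $CDx\log(e/x)$. For the first term,
\begin{equation}\label{eq:min}
\min\{t,\sd\}\leq t^{1-\theta/2}\sd^{\theta/2}=Kx^{1-\theta/2}\sD^{-\theta/2},
\end{equation}
while \eqref{eq:LB} gives
\[
\log L\leq C\Big(\log\frac{eB}{\sD}+\log\sD\Big)\leq C\sD^{\theta/2}\log\frac{eB}{\sD}.
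\]
The product of these two bounds is at most $CDx^{1-\theta/2}$.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}
We bound Dudley's integral for $(\mathcal{T},|\cdot|_r)$. By \eqref{eq:radius}, the integrand vanishes above $\eta_1$. Between $\eta_\kappa$ and $\eta_1$, use $t_i=\lceil\kappa2^{-i}\rceil$ for $0\leq i\leq\lceil\log_2\kappa\rceil$. Then $t_{i+1}\geq t_i/2$ and $t_i/\kappa\leq2^{1-i}$. By Lemma \ref{lem:count}, this range contributes at most
\[
\sum_i\eta_{t_{i+1}}\sqrt{\log\mathcal{N}_{t_i}}\leq C\sqrt D\sum_i(t_i/\kappa)^{\theta/4}\leq C\sqrt D .
\]
For $\eta<\eta_\kappa=C$, split each of the $\mathcal{N}_\kappa$ classes according to the at most $e^D$ maximal supports. Each piece has diameter at most $\eta_\kappa$ and lies in a normed space of real dimension $2K$. The volume bound gives
\[
\log\mathcal{N}(\eta)\leq CD+2K\log(1+2\eta_\kappa/\eta).
\]
Since $K\leq D$, this range also contributes at most $C\sqrt D$.

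The map $\al\mapsto\bV_{\al}$ is linear. By \eqref{eq:op} and \eqref{eq:radius}, the set $\{\bV_{\al}:\al\in\mathcal{T}\}$ therefore has $\gamma\leq C\sqrt D$, and we may take $\lambda^2=CK^{1-\epsilon/5}$. Lemma \ref{lem:kmr} and \eqref{eq:frob} complete the proof.\hfill$\square$

\emph{An explicit set.} Let $m$ be an odd prime, and consider the Erd\H{o}s--Tur\'an type set
\[
\Omega=\{k+m\,(k^2)_m:0\leq k<m\}.
\]
A non-zero difference of two elements leaves at most two values for $k_1-k_2$, both non-zero modulo $m$. Each value determines $k_1^2-k_2^2$ modulo $m$, and hence $(k_1,k_2)$. Expanding the fourth power then gives \eqref{eq:lambda} with $p=4$ and $C=3^{1/4}$. Take $J=m^2$ and $N_0=\max\{W,\lceil m^{2+\epsilon}\rceil\}$. If $BJ>N_0$, then $L<m^2$ and $B>m^\epsilon$, so \eqref{eq:LB} holds. The HiRIP bound follows as above with $r=4$ and $\theta=1/3$.

\subsection{Proof of Corollary \ref{cor:types}}
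Use the stride $a=1$ and restrict $\mathcal{T}$ to the given type. For Type-1, the $t$ atoms lie in a product of $\min\{t,\sd\}$ taps and $\min\{t,\sD\}$ bins. For Type-3, they lie in the intervals of $\min\{t,\sd\}$ taps, and a tap with its two intervals can be chosen in at most $W^4$ ways. In both cases these positions carry at most $25K$ atoms, so
\[
\log\mathcal{N}_t\leq4\big(\min\{t,\sd\}+\min\{t,\sD\}\big)\log W+t\log\frac{50eK}{t}.
\]
The hypothesis gives $\log W\leq\min\{\sd,\sD\}^{\theta/2}$. By \eqref{eq:min} and its counterpart with $\sd$ and $\sD$ exchanged, $\log\mathcal{N}_t\leq CK(t/K)^{1-\theta/2}$. There are at most $W^{4(\sd+\sD)}\leq e^{8K}$ maximal supports. The proof of Theorem \ref{th:main} now applies with $K$ in place of $D$.\hfill$\square$

\section{Proofs of Proposition \ref{prop:limit} and Theorem \ref{th:lower}}\label{app:lower}
\subsection{Proof of Proposition \ref{prop:limit}}
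Let $t=\min\{\sd,\lfloor2Q/P\rfloor+1\}$. The grid points $(l,Q-Pl)$, $0\leq l<t$, form an $(\sd,1)$-sparse support, and all have $Pl+q=Q$. By \eqref{eq:io}, the corresponding columns of $\mathbf{M}$ vanish outside a common set of at most $N_{\rm p}$ rows. They are linearly independent if $\delta_{\sd,\sD}<1$, so $N_{\rm p}\geq t$.

Let $\mathbf{m}_0$ and $\mathbf{m}_1$ be the first two of these columns. Up to a constant phase, entry $k$ of $\mathbf{m}_1$ is entry $k$ of $\mathbf{m}_0$ times $\chi(-k/N)$. If $\mathcal{P}$ is an interval, matching the phases at its midpoint gives a unimodular $\zeta$ with
\[
\|\mathbf{m}_1-\zeta\mathbf{m}_0\|\leq(\pi m/N)\|\mathbf{m}_0\| .
\]
If $\delta_{\sd,\sD}\leq1/2$, this implies $1\leq\frac32(\pi m/N)^2$, so $m\geq N/4$. For $c_1=+P/(2N)$, the same proof applies to the points $(l,Pl-Q)$.\hfill$\square$

\subsection{Proof of Theorem \ref{th:lower}}
Take $n$ disjoint groups of $b$ coordinates. Consider the unit vectors with exactly one non-zero entry per group, taken from $\{\pm1,\pm\imath\}/\sqrt n$. They are the words of length $n$ over an alphabet of size $A=4b$. At most $2^nA^{n/4}$ words lie within Hamming distance $n/4$ of a given word. Greedy selection thus gives at least $A^{3n/4}2^{-n}\geq A^{n/4}$ vectors at mutual squared Euclidean distance at least $1/2$.

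Suppose these vectors and their differences are $(\sd,\sD)$-sparse. Their images are then $\frac12$-separated in the ball of radius $\sqrt{3/2}$ of $\mathbb{C}^m$. Comparing volumes gives $A^{n/4}\leq6^{2m}$.

We use two such systems of groups. The first places $\lfloor\sD/2\rfloor$ groups of equal maximal size in each of $\sd$ fixed taps, so that $n\geq K/3$ and $A\geq4B/\sD$. The second forms $\lfloor\sd/2\rfloor$ such groups from the points $(l,0)$, so that $n\geq\sd/3$ and $A\geq4L/\sd$. Each of the two terms of $D$ is therefore at most $24m\log6$, and $D\leq90m$.\hfill$\square$

\section{Proof of Theorem \ref{th:off}}\label{app:off}
\subsection{Exponential sums}
For a function $h$ on $[0,1]$, put
\[
\|h\|_{(n)}^2=\frac1n\sum_{k=0}^{n-1}\Big|h\Big(\frac kn\Big)\Big|^2,\quad
\hat h(q)=\frac1N\sum_{k=0}^{N-1}h\Big(\frac kN\Big)\chi\Big(\!-\frac{qk}N\Big).
\]
For odd $b$, the sets $I_i^b=\{q:-N/2<q\leq N/2,\ |q-ib|<b/2\}$, $i\in\mathbb{Z}$, partition the DFT indexes.

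\begin{lemma}\label{lem:exp}
Let $h(t)=\sum_{j=1}^sg_j\chi(\nu_jt)$ with real $\nu_j$, and let $\Gamma\geq s^2+\max_j|\nu_j|$. If $n\geq C\Gamma$, then
\begin{equation}\label{eq:disc}
\tfrac12\|h\|_{L^2}^2\leq\|h\|_{(n)}^2\leq\tfrac32\|h\|_{L^2}^2 .
\end{equation}
If $b$ is odd, $C\Gamma\leq b\leq N$ and $i\neq0$, then
\begin{equation}\label{eq:tail}
\Big(\sum_{q\in I_i^b}|\hat h(q)|^2\Big)^{1/2}\leq\frac{C}{|i|}\sqrt{\frac\Gamma b}\,\|h\|_{(N)} .
\end{equation}
\end{lemma}
\begin{proof}
We use the inequality $\|h\|_{L^\infty}\leq\frac\pi2s\|h\|_{L^2}$ on $[0,1]$. It holds for all real frequencies \cite[Theorem 2.3]{erdelyi} and goes back to K\'os and Denisov.

We first bound $h'$ by a triangular splitting like the one in \cite[Lemma 12.12]{erdelyi}. Differentiation maps the span of the exponentials to itself. In an orthonormal Schur basis it equals $\boldsymbol{\Lambda}+\mathbf{U}$, where $\boldsymbol{\Lambda}$ is diagonal with entries $\imath2\pi\nu_j$ and $\mathbf{U}$ is strictly triangular. The quadratic form of $\mathbf{U}+\mathbf{U}^{\rm H}$ is
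\[
2\,\mathrm{Re}\langle f',f\rangle=|f(1)|^2-|f(0)|^2 .
\]
This is a difference of two rank-one forms of norm at most $Cs^2$. Hence $\|\mathbf{U}\|\leq\|\mathbf{U}+\mathbf{U}^{\rm H}\|_{\rm F}\leq Cs^2$, and $\|h'\|_{L^2}\leq C\Gamma\|h\|_{L^2}$.

The Riemann sum $\|h\|_{(n)}^2$ differs from $\|h\|_{L^2}^2$ by at most $2\|h\|_{L^2}\|h'\|_{L^2}/n$. This proves \eqref{eq:disc}.

Next let $v_k=h(\frac{k+1}N)-h(\frac kN)$ for $0\leq k<N$, and let $\hat v$ be its DFT, normalized like $\hat h$. By the Cauchy--Schwarz inequality and Parseval's identity, $\|\hat v\|\leq\|h'\|_{L^2}/N$. Summation by parts gives
\[
\big(\chi(q/N)-1\big)\hat h(q)=\hat v(q)+\frac{h(0)-h(1)}{N}\chi(q/N).
\]
On $I_i^b$ we have $|\chi(q/N)-1|\geq4|q|/N\geq2|i|b/N$. The left side of \eqref{eq:tail} is thus at most
\[
\frac{\|h'\|_{L^2}+2\sqrt b\,\|h\|_{L^\infty}}{2|i|b}\leq\frac C{|i|}\Big(\frac\Gamma b+\frac s{\sqrt b}\Big)\|h\|_{L^2}.
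\]
Now apply \eqref{eq:disc} with $n=N$.
\end{proof}

\subsection{Singular values of $\bV_{\bH}$}
Let $\bH\in\mathcal{H}(2\sd,\sD)$. This class contains all differences of elements of $\mathcal{H}(\sd,\sD)$. Associate with $\bH$ the function
\[
S(t,\xi)=\sum_{i,j}g_{ij}\chi(\nu_{ij}t-\tau_i\xi).
\]
Entry $(n,f)$ of $\bH\mathbf{F}^{\rm H}$ is $N^{-1/2}S(\frac nN,\frac fN)\chi(\frac{nf}N)$. Hence $\|\bH\|_*^2$ is the mean of $|S|^2$ over this $N\times N$ grid. Expand
\[
S\Big(\frac nN,\frac fN\Big)=\sum_{-N/2<l,q\leq N/2}\alpha_{l,q}\,\chi\Big(\frac{qn-lf}N\Big).
\]
Then $\bH=\sum\alpha_{l,q}\boldsymbol{\Delta}_q\boldsymbol{\Pi}^l$ exactly, and $\|\al\|=\|\bH\|_*$.

Lemma \ref{lem:exp} applies to $t\mapsto S(t,\xi)$ with $\Gamma_{\rm D}=Q+4K^2$. It applies with $\Gamma_{\rm d}=L+4\sd^2$ to any linear combination of the functions $\xi\mapsto S(t,\xi)$, and to its conjugate. For $i\neq0$, let $w_i=C|i|^{-1}\sqrt{\Gamma_{\rm d}/b_{\rm d}}$ and $w_i'=C|i|^{-1}\sqrt{\Gamma_{\rm D}/b_{\rm D}}$ be the factors in \eqref{eq:tail}, and put $w_0=w_0'=1$.

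Let $\al^{(i,i')}$ be the restriction of $\al$ to the tile $I_i^{b_{\rm d}}\times I_{i'}^{b_{\rm D}}$. Let $S_q(\xi)$ be the $q$-th DFT coefficient of $S(\cdot,\xi)$. Apply \eqref{eq:tail} first to $\overline{S_q}$ and then to each $S(\cdot,f/N)$, using Parseval's identity instead when the index is zero:
\[
\|\al^{(i,i')}\|^2\leq w_i^2\sum_{q\in I_{i'}^{b_{\rm D}}}\|S_q\|_{(N)}^2\leq(w_iw'_{i'})^2\|\bH\|_*^2 .
\]
By \eqref{eq:b}, both $\sum_{0<|i|\leq N}w_i$ and $\sum_{0<|i|\leq N}w_i'$ are at most $\delta/20$. Therefore
\begin{equation}\label{eq:tiles}
\sum_{(i,i')\neq(0,0)}\|\al^{(i,i')}\|\leq\frac\delta9\|\bH\|_* .
\end{equation}
In particular $(1-\delta/9)\|\bH\|_*\leq\|\al^{(0,0)}\|\leq\|\bH\|_*$.

Fix a tile. As $k$ ranges over $\mathcal{P}$ and $(l,q)$ over the tile, the integers $k-q-Pl$ are distinct and lie among $mb_{\rm d}b_{\rm D}\leq N$ consecutive integers. By \eqref{eq:io}, the tile contributes to $\bV_{\bH}$ a matrix whose rows have disjoint supports and norm $\|\al^{(i,i')}\|$. All $m$ singular values of that matrix equal $\|\al^{(i,i')}\|$. By \eqref{eq:tiles}, all $m$ singular values of $\bV_{\bH}$ lie within $(1\pm2\delta/9)\|\bH\|_*$. Consequently
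\begin{equation}\label{eq:sv}
\|\bV_{\bH}\|\leq2\|\bH\|_*,\quad
\Big|\frac{\|\bV_{\bH}\|_{\rm F}^2}m-\|\bH\|_*^2\Big|\leq\frac\delta2\|\bH\|_*^2 .
\end{equation}

\subsection{Size of the off-grid class}
Let $\mathcal{T}=\{\bH\in\mathcal{H}(\sd,\sD):\|\bH\|_*=1\}$ and $D'=D+K\log K$. We claim that
\begin{equation}\label{eq:width}
\gamma_2(\mathcal{T},\|\cdot\|_*)\leq C\sqrt{D'} .
\end{equation}
The proof reduces $\mathcal{T}$ to a polynomial image and applies Barvinok's tensor-power method \cite{barvinok}. General width bounds for polynomial images are given in \cite{zk}.

Put $n_{\rm d}=\lceil C\Gamma_{\rm d}\rceil$ and $n_{\rm D}=\lceil C\Gamma_{\rm D}\rceil$. Let $\mathbf{v}(\bH)$ list the values $S(k/n_{\rm D},f/n_{\rm d})/\sqrt{n_{\rm d}n_{\rm D}}$ for $0\leq k<n_{\rm D}$ and $0\leq f<n_{\rm d}$. Using \eqref{eq:disc} in each variable, on this grid and on the $N\times N$ grid, we get
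\[
\tfrac13\|\bH\|_*\leq\|\mathbf{v}(\bH)\|\leq3\|\bH\|_*\qquad\text{on }\mathcal{H}(2\sd,\sD).
\]
So $\mathbf{v}$ is well defined and bi-Lipschitz on $\mathcal{T}$, and it suffices to bound the Gaussian width of $\mathbf{v}(\mathcal{T})$.

The entries of $\mathbf{v}(\bH)$ are polynomials in three groups of variables: the $K$ gains $g_{ij}$, the $K$ numbers $\chi(\nu_{ij}/n_{\rm D})$, and the $\sd$ numbers $\chi(-\tau_i/n_{\rm d})$. Their total degrees in these groups are at most $1$, $n_{\rm D}$ and $n_{\rm d}$. Let $\ell=\lceil D'\rceil\geq K$. Counting monomials shows that the tensors $\mathbf{v}(\bH)^{\otimes\ell}$, $\bH\in\mathcal{T}$, span a space $E$ with
\[
\dim E\leq\binom{\ell+K}{K}\binom{\ell n_{\rm D}+K}{K}\binom{\ell n_{\rm d}+\sd}{\sd}.
\]
For $s\leq\ell$ and $n\geq1$,
\[
\log\binom{\ell n+s}{s}\leq s\log\frac{2e\ell n}{s}\leq s\log(2en)+\ell .
\]
Since $n_{\rm D}\leq CBK^2$ and $n_{\rm d}\leq CL\sd^2$, it follows that $\log\dim E\leq C\ell$.

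Let $\mathbf{z}$ be a standard complex Gaussian vector and $\mathbf{P}_E$ the orthogonal projection onto $E$. By Wick's formula, $\mathbb{E}[\mathbf{z}^{\otimes\ell}(\mathbf{z}^{\otimes\ell})^{\rm H}]$ is the sum of the $\ell!$ operators that permute the tensor factors. Its norm is therefore at most $\ell!$. For $\mathbf{v}\in\mathbf{v}(\mathcal{T})$ we have $\langle\mathbf{z},\mathbf{v}\rangle^\ell=\langle\mathbf{P}_E\mathbf{z}^{\otimes\ell},\mathbf{v}^{\otimes\ell}\rangle$, so
\[
\mathbb{E}\sup_{\mathbf{v}\in\mathbf{v}(\mathcal{T})}|\langle\mathbf{z},\mathbf{v}\rangle|^{2\ell}\leq9^\ell\,\mathbb{E}\|\mathbf{P}_E\mathbf{z}^{\otimes\ell}\|^2\leq9^\ell\,\ell!\,\dim E .
\]
Taking $2\ell$-th roots bounds the Gaussian width by $C\sqrt\ell$. This proves \eqref{eq:width}.

By \eqref{eq:sv} and \eqref{eq:width}, Lemma \ref{lem:kmr} applies to $\{\bV_{\bH}:\bH\in\mathcal{T}\}$ with $\lambda=2$ and $\gamma\leq C\sqrt{D'}$. Adding its error $\delta/2$ to the error $\delta/2$ in \eqref{eq:sv} gives \eqref{eq:offrip}.\hfill$\square$

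\begin{thebibliography}{99}
\bibitem{gc} W. Benzine, A. Bemani, N. Ksairi, and D. Slock, ``Affine frequency division multiplexing for communications on sparse time-varying channels,'' in \emph{IEEE GLOBECOM}, 2023.
\bibitem{eldar} D. Cohen and Y. C. Eldar, ``Sub-Nyquist radar systems: Temporal, spectral, and spatial compression,'' \emph{IEEE Signal Process. Mag.}, vol. 35, no. 6, 2018.
\bibitem{roth} I. Roth, M. Kliesch, A. Flinth, G. Wunder, and J. Eisert, ``Reliable recovery of hierarchically sparse signals for Gaussian and Kronecker product measurements,'' \emph{IEEE Trans. Signal Process.}, vol. 68, 2020.
\bibitem{src} W. Benzine, A. Bemani, N. Ksairi, and D. Slock, ``Affine frequency division multiplexing for compressed sensing of time-varying channels,'' arXiv:2407.02953, 2024.
\bibitem{afdm} A. Bemani, N. Ksairi, and M. Kountouris, ``Affine frequency division multiplexing for next generation wireless communications,'' \emph{IEEE Trans. Wireless Commun.}, 2023.
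\bibitem{journal} W. Benzine, A. Bemani, N. Ksairi, and D. Slock, ``Models, methods and waveforms for estimation and prediction of doubly sparse time-varying channels,'' arXiv:2504.13762, 2025.
\bibitem{yang} Z. Yang, Y. Shao, F. Hou, and S. Ma, ``Delay-Doppler domain channel estimation: What if sparsity is unknown?'' arXiv:2605.00049, 2026.
\bibitem{wang} R. Wang, C. Pan, H. Ren, S. Li, and J. Wang, ``Model-order-adaptive channel estimation for AFDM systems with fractional delay and Doppler,'' arXiv:2610.09970, 2026.
\bibitem{bik} W. Burstein, A. Iosevich, and B. Krause, ``Fourier ratio and restricted isometry via entropic descent,'' arXiv:2609.22568, 2026.
\bibitem{kmr} F. Krahmer, S. Mendelson, and H. Rauhut, ``Suprema of chaos processes and the restricted isometry property,'' \emph{Comm. Pure Appl. Math.}, vol. 67, 2014; arXiv:1207.0235.
\bibitem{ar} N. Ailon and H. Rauhut, ``Fast and RIP-optimal transforms,'' arXiv:1301.0878, 2013.
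\bibitem{bourgain} J. Bourgain, ``Bounded orthogonal systems and the $\Lambda(p)$-set problem,'' \emph{Acta Math.}, vol. 162, pp. 227--245, 1989.
\bibitem{al} N. Ailon and E. Liberty, ``Fast dimension reduction using Rademacher series on dual BCH codes,'' \emph{Discrete Comput. Geom.}, vol. 42, 2009.
\bibitem{fr} S. Foucart and H. Rauhut, \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.
\bibitem{cw} J. L. Carter and M. N. Wegman, ``Universal classes of hash functions,'' \emph{J. Comput. Syst. Sci.}, vol. 18, 1979.
\bibitem{rv} M. Rudelson and R. Vershynin, ``On sparse reconstruction from Fourier and Gaussian measurements,'' \emph{Comm. Pure Appl. Math.}, vol. 61, 2008.
\bibitem{erdelyi} T. Erd\'elyi, ``Inequalities for exponential sums,'' \emph{Sb. Math.}, vol. 208, 2017; numbering as in arXiv:1602.02315.
\bibitem{barvinok} A. Barvinok, ``Estimating $L^\infty$ norms by $L^{2k}$ norms for functions on orbits,'' \emph{Found. Comput. Math.}, vol. 2, 2002.
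\bibitem{zk} Y. Zhang and J. Kileel, ``Covering number of real algebraic varieties and beyond: Improved bounds and applications,'' arXiv:2311.05116, 2023.
\end{thebibliography}

\end{document}
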